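# OPTIMAL BASES FOR SMOOTH RANDOM FIELDS CUT BY POISSON HYPERPLANES: EVEN VERSUS ODD DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cut the unit cube of $\mathbb R^d$, $d\ge2$, by isotropic Poisson hyperplanes, and place on each cell an independent copy of a stationary field of positive variance. We study the mean square error made by keeping the $N$ largest coordinates of the resulting function. No orthonormal basis has error $o(N^{-(d+1)/(d-1)})$, and the same holds for the energy of the discarded coefficients in any frame. One orthonormal basis attains this order if the autocorrelation on the cells is $C^\alpha$ with $\alpha\ge d(d+1)/(d-1)$. If the basis may depend on $N$ and $\alpha$ is large enough, the best exponent is $\lceil d/2\rceil/(\lceil d/2\rceil-1)$ for $d\ge3$, and $4$ for $d=2$. Consequently, for $\alpha>d(d+1)/(d-1)$, a basis that is optimal for all $N$ up to a constant factor exists if and only if $d$ is odd.

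**Key words.** nonlinear approximation, random field, Poisson hyperplanes, frames, lower bounds

**AMS subject classifications.** 41A46, 42C15, 60G60

## 1. Introduction.

Let $f$ be a random function on $Q=[0,1]^d$. Expand it in an orthonormal basis, keep the $N$ largest coordinates, and call $\varepsilon(N)$ the mean square error. Had we kept the first $N$ coordinates, the Karhunen–Loève basis would be the best choice for all $N$ at once. It is natural to ask whether some basis plays this role in the nonlinear process.

Cohen and d'Ales (1997) considered, for $d=1$, a process with Poisson discontinuities that is stationary between them, with a $C^\alpha$ autocorrelation. They proved that wavelets give $\varepsilon(N)\le CN^{-\alpha}$ for every $\alpha$, so that the discontinuities cost nothing. They left aside the multidimensional case, while expecting their results to be indicative of it.

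In this paper we determine how far that theorem extends when the Poisson points are replaced by isotropic Poisson hyperplanes. Without discontinuities, wavelets would give the rate $N^{-\alpha/d}$. Let $\varepsilon^*(N)$ be the infimum of $\varepsilon(N)$ over all orthonormal bases, and set

$$
s_d=\frac{d+1}{d-1},\qquad s_2^*=4,\qquad s_d^*=\frac{\lceil d/2\rceil}{\lceil d/2\rceil-1}\quad(d\ge3). \tag{1.1}
$$

For $d\ge2$, and fields of positive variance on the cells, we prove the following.

- Every orthonormal basis satisfies $\limsup N^{s_d}\varepsilon(N)>0$, and one basis satisfies $\varepsilon(N)\le CN^{-\min(\alpha/d,s_d)}$. The rate $N^{-\alpha/d}$ can thus be reached if and only if $\alpha\le ds_d$.
- For every $\eta>0$, we have $cN^{-s_d^*}\le\varepsilon^*(N)\le C_\eta N^{-\min(\alpha/d,s_d^*)+\eta}$.

Now $s_d^*=s_d$ when $d$ is odd, whereas $s_d^*>s_d$ when $d$ is even. For $\alpha>ds_d$, the existence of an order-optimal basis therefore depends on the parity of $d$.

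The known lower bounds for arbitrary bases, such as those of Donoho (2001) for smooth edges and of Kashin (2002) for plane convex sets, rely on the metric size of the class. Polytopes with a bounded number of facets depend on finitely many parameters, so their entropy gives no power of $N$. Our obstruction is an incompatibility between faces of the mosaic. It is related to the incoherence of points and curves used by Donoho and Kutyniok (2013). They compare two given systems, while we have to treat an unknown one.

As for upper bounds, Candès (2001) showed that ridgelets are insensitive to a discontinuity along one hyperplane. Schäfer (2016) proved a result of this kind for planar $\alpha$-curvelets, with a rate that can be made arbitrarily fast for smooth enough pieces. Our lower bound shows that this is impossible once the edges cross. For $C^2$ edges, curvelets give $N^{-2}$ when $d=2$ (Candès and Donoho (2004)) and shearlets give $N^{-1}$ when $d=3$ (Kutyniok, Lemvig, and Lim (2012)), up to logarithms. The frames that we use are variants of the $\alpha$-curvelets of Grohs et al. (2016), with a length chosen freely at each scale.

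The model is described in section 2, and the lower bounds are proved in section 3. In section 4 we estimate the coefficients of polytopes in anisotropic frames. The optimal bases are built in section 5, and section 6 discusses images and volumes.

## 2. Piecewise stationary fields.

Fix $d\ge2$ and $\mu>0$. Consider a Poisson process on $S^{d-1}\times\mathbb R$ with intensity $\mu\,d\theta\,dt$, and attach to each of its points the hyperplane $\{x\cdot\theta=t\}$. Let $g$ be a real, measurable, second-order stationary field on $\mathbb R^d$, with continuous autocorrelation

$$
r(x)=E(g(x)g(0))=\int e^{2\pi i\zeta\cdot x}\,d\rho(\zeta).
$$

We write $\gamma=r-(Eg)^2$ for its covariance and always assume $\gamma(0)>0$. Conditionally on the hyperplanes, $f$ is equal on each cell to an independent copy of $g$. Along any line, $f$ is a process of the type considered by Cohen and d'Ales. The piecewise constant planar case goes back to Switzer (1965).

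We say that $g$ has *regularity $\alpha>0$* if

$$
\rho\{|\zeta|>z\}\le Cz^{-\alpha},\qquad z>0. \tag{2.1}
$$

This holds if $r$ is $C^\alpha$ at the origin, that is, within $O(|x|^\alpha)$ of a polynomial of degree less than $\alpha$. Indeed, a difference of order $2k>\alpha$ gives $\int|e^{2\pi i\zeta\cdot h}-1|^{2k}d\rho=O(|h|^\alpha)$, and it suffices to average over $|h|\le1/z$.

For a sequence $a\in\ell^2$, let $\sigma_N(a)$ be the $\ell^2$ norm of what remains after its $N$ largest entries are removed. We shall use subadditivity and Stechkin's inequality:

$$
\sigma_{N+N'}(a+a')\le\sigma_N(a)+\sigma_{N'}(a'),\qquad
\sigma_N(a)^2\le N^{1-2/t}\|a\|_t^2\quad(0<t<2). \tag{2.2}
$$

A family $(\psi_\lambda)$ is a frame of $L^2(Q)$ if the operator $VG=(\langle G,\psi_\lambda\rangle)_\lambda$ satisfies $A_0\|G\|^2\le\|VG\|^2\le B_0\|G\|^2$, with $0<A_0\le B_0<\infty$. It is a Parseval frame if $A_0=B_0=1$. Complex functions are allowed. We define

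$$
\varepsilon(N)=E\big(\sigma_N(Vf)^2\big). \tag{2.3}
$$

For an orthonormal basis, this is the error of section 1. For the dual of a Riesz basis, it is equivalent to the best $N$-term error in that Riesz basis. For a redundant frame, it is the energy of the discarded coefficients.

We write $a\lesssim b$ for $a\le Cb$, where $C$ is independent of the scales and of $N$.

## 3. Lower bounds.

The following inequality says that no frame can be well adapted both to the faces of codimension $q$ and to those of codimension $q'$. It does not require (2.1).

**THEOREM 1.** *Let $q,q'\ge1$ be integers with $3\le q+q'\le d+1$. For every frame of $L^2(Q)$ and all $N,N'\ge1$,*

$$
\varepsilon(N)^{1/q}+\varepsilon(N')^{1/q'}\ge c\,(NN')^{-1/(q+q'-2)}, \tag{3.1}
$$

*where $c>0$ depends only on the law of $f$ and on the frame bounds.*

*Proof.* Put $n=q+q'-1$, so that $2\le n\le d$, and let $\delta>0$ be small. We extract from $f$ two random functions $u$ and $u'$, concentrated within $O(\delta)$ of flats of codimensions $q$ and $q'$. We then estimate a correlation between them in two ways.

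*Step 1. Choice of the flats.* Let $v_0,\dots,v_n$ be the vertices of a regular simplex inscribed in the unit sphere of $\mathbb R^n\subset\mathbb R^d$. Choose caps $S_i\subset S^{n-1}$ around them, so small that $n$ vectors taken from distinct caps have a determinant bounded away from zero. Split $\{0,\dots,n\}$ into sets $I$ and $I'$ with $q$ and $q'$ elements. Take independently $O$ uniform in the orthogonal group of $\mathbb R^d$, $\vartheta_i$ uniform in $S_i$, and $t_i$ uniform in $[-R,R]$, where $R=\sqrt d+1$. Set $\theta_i=O\vartheta_i$.

The law of $(\theta_i)_{i\in I}$ has a bounded density on $(S^{d-1})^q$, and likewise for $I'$. To see this, first let the $\vartheta_i$ be uniform on all of $S^{n-1}$. Condition on $k\le n-1$ of the $\theta_i$, spanning a space $F$. The projection $y$ of the next one on $F$ has density proportional to $(1-|y|^2)^{(n-k-2)/2}$, and its other component has a uniform direction in $F^\perp$. A uniform vector of $S^{d-1}$ has the same description with $d$ in place of $n$. The joint density is therefore a constant times a product of factors $\operatorname{dist}(\theta_i,F)^{n-d}$. These are bounded when the $\vartheta_i$ lie in the caps.

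Define

$$
h(t)=\sum_{l=0}^d(-1)^l\binom dl\mathbf 1_{\{t>l\}},\qquad
w(x)=\delta^{-q/2}\prod_{i\in I}h\Big(\frac{x\cdot\theta_i-t_i}{\delta}\Big).
$$

The function $h$ is supported in $[0,d]$, and $\hat h(\tau)=(1-e^{-2\pi i\tau})^d/(2\pi i\tau)$.

Take $2^q$ independent copies $g_e$ of $g$, indexed by $e\in\{-1,1\}^I$. Let $F_t$ be equal to $g_e$ where the signs of the $x\cdot\theta_i-t_i$ are given by $e$. Taking a difference of order $d$ and step $\delta$ in each $t_i$, and multiplying by $(2\delta)^{-q/2}$, we obtain on $Q$

$$
u=Aw,\qquad A=2^{-q/2}\sum_e\Big(\prod_{i\in I}e_i\Big)g_e .
$$

The field $A$ is centered, with covariance $\gamma$.

With positive probability, the Poisson process has exactly $q$ points with $|t|\le R+1$. In that event these points are independent and uniform, and no other hyperplane meets $Q$. Hence each of the functions $F_{t+l\delta}$ that make up $u$ has a law bounded by a constant times that of $f$. There are at most $D=(d+1)^d$ of them, so (2.2) gives

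$$
E\big(\sigma_{DN}(Vu)^2\big)\lesssim\delta^{-q}\varepsilon(N). \tag{3.2}
$$

We define $u'=A'w'$ in the same way from $I'$, with new copies of $g$. It satisfies (3.2) with $q'$ and $N'$. Until the last step, expectations are conditional on $O$ and all constants are uniform in $O$. In particular, primed and unprimed variables are independent.

*Step 2. Second moments.* Denote by $\bar x$ the first $n$ coordinates of $O^{-1}x$. For $x,y$ within distance $1/2$ of $Q$, integration in the $t_i$ gives

$$
E(w(x)w(y))=\Phi\Big(\frac{\bar x-\bar y}{\delta}\Big),\qquad
\Phi(z)=\int_{\mathbb R^n}\varphi(\xi)e^{2\pi i\xi\cdot z}d\xi. \tag{3.3}
$$

Here $\varphi$ is the convolution of the functions $\varphi_i$, $i\in I$, where $\varphi_i(\xi)$ is a positive multiple of $|\hat h(|\xi|)|^2|\xi|^{1-n}$ on the double cone over $S_i$ and vanishes elsewhere. Each $\varphi_i$ is even, bounded, and integrable, and so is $\varphi$.

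Moreover, $\varphi>0$ almost everywhere near $\sum_Iv_i$. Similarly, $\varphi'>0$ almost everywhere near $-\sum_{I'}v_i$, which is the same point. Thus $\Theta=\Phi*\Phi'$, whose Fourier transform is $\varphi\varphi'$, is a nonzero element of $L^2(\mathbb R^n)$.

Let $G$ be supported within distance $1/2$ of $Q$, and let $G_0(\bar x)$ be its integral over the other $d-n$ coordinates. By (3.3),

$$
E|\langle w,G\rangle|^2=\int\varphi(\xi)|\hat G_0(\xi/\delta)|^2d\xi\lesssim\delta^n\|G\|^2. \tag{3.4}
$$

We now introduce test functions. Let $\chi\in C_c^\infty(\mathbb R^n)$ be real, and let $\tilde A$ be $A$ truncated at the levels $\pm\Lambda$. Both $\chi$ and $\Lambda$ will be fixed in Step 3. On $Q$, set

$$
\tilde u(x)=\tilde A(x)\int w\big(x-\delta O(z,0)\big)\chi(z)\,dz,
$$

and define $\tilde u'$ likewise with a function $\chi'$. Since $A$ is independent of $w$, (3.4) implies

$$
E|\langle U,G\rangle|^2\lesssim\delta^n\|G\|^2,\qquad G\in L^2(Q),\quad U=u,\ u',\ \tilde u,\ \tilde u'. \tag{3.5}
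$$

Also, $E\|u\|^2+E\|u'\|^2\lesssim1$.

Put $K=\langle\tilde u,\tilde u'\rangle$. The product $\tilde u\tilde u'$ is $O(\delta^{-(n+1)/2})$. It is supported in the intersection of $Q$ with $n$ uniformly transversal slabs of width $O(\delta)$. Therefore

$$
|K|\lesssim\delta^{(n-1)/2}. \tag{3.6}
$$

Finally, let $a$ and $a'$ be any random sequences depending on the unprimed and primed variables, respectively. Then $E(Ka_\lambda\overline{a'_\lambda})=\langle E(a_\lambda\tilde u),E(a'_\lambda\tilde u')\rangle$. By duality, (3.5) gives $\|E(a_\lambda\tilde u)\|^2\lesssim\delta^nE|a_\lambda|^2$. Summing over $\lambda$, we get

$$
|E(K\langle a,a'\rangle)|\lesssim\delta^n(E\|a\|^2)^{1/2}(E\|a'\|^2)^{1/2}. \tag{3.7}
$$

*Step 3. The correlation is large.* By independence,

$$
E(K\langle Vu,Vu'\rangle)=\int_Q\langle Vp_x,Vp'_x\rangle\,dx,
$$

where

$$
p_x(y)=E(\tilde u(x)u(y))=E(\tilde A(x)A(y))\,(\chi*\Phi)\Big(\frac{\bar x-\bar y}\delta\Big)
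$$

and $p'$ is defined similarly. We compare both with $p^0_x(y)=\gamma(x-y)\Theta((\bar x-\bar y)/\delta)$ in $L^2(Q\times Q)$.

Restricting $x,y$ to a small ball on which $\gamma(x-y)\ge\gamma(0)/2$, we see that $c_0\delta^n\le\|p^0\|^2\le C_0\delta^n$ for small $\delta$. Next,

$$
\delta^{-n}\|p-p^0\|^2\le C_0\Big(\|\chi-\Phi'\|_2^2+E\int_Q|A-\tilde A|^2\Big),
$$

and the same holds for $p'$, with $\|\chi'-\Phi\|_2$ and $A'$. The constants $c_0,C_0$ do not depend on $\chi,\chi',\Lambda$. We fix these three so that the right sides are sufficiently small in terms of $c_0,C_0,A_0,B_0$. Since $\int\|Vp_x^0\|^2dx\ge A_0\|p^0\|^2$, this yields

$$
|E(K\langle Vu,Vu'\rangle)|\ge c\,\delta^n. \tag{3.8}
$$

*Step 4. Sparsity makes it small.* Let $a$ keep the $DN$ largest entries of $Vu$, with index set $J$. Let $a'$ keep the $DN'$ largest entries of $Vu'$, with index set $J'$. Since $\|\psi_\lambda\|^2\le B_0$, (3.5) and the Schwarz inequality give $E|a_\lambda|\lesssim\delta^{n/2}P(\lambda\in J)^{1/2}$. Hence

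$$
E|\langle a,a'\rangle|\lesssim\delta^n\sum_\lambda P(\lambda\in J)^{1/2}P(\lambda\in J')^{1/2}\lesssim\delta^n(NN')^{1/2}.
$$

Write

$$
\langle Vu,Vu'\rangle=\langle a,a'\rangle+\langle Vu-a,Vu'\rangle+\langle a,Vu'-a'\rangle .
$$

We apply (3.6) to the first term and (3.7) to the other two, and compare with (3.8). Averaging over $O$ and using (3.2), we obtain

$$
1\lesssim\delta^{(n-1)/2}(NN')^{1/2}+\big(\delta^{-q}\varepsilon(N)\big)^{1/2}+\big(\delta^{-q'}\varepsilon(N')\big)^{1/2}.
$$

Take $\delta=c_1(NN')^{-1/(n-1)}$ with $c_1$ small. Then $\varepsilon(N)\gtrsim\delta^q$ or $\varepsilon(N')\gtrsim\delta^{q'}$, which is (3.1). □

**COROLLARY 1.** *Every frame satisfies $\limsup N^{s_d}\varepsilon(N)>0$. Moreover, $\varepsilon^*(N)\ge cN^{-s_d^*}$ for all $N\ge1$.*

*Proof.* With $q=1$, $q'=d$, and $N'=N^d$, (3.1) reads $\varepsilon(N)+\varepsilon(N^d)^{1/d}\ge cN^{-s_d}$. This excludes $\varepsilon(N)=o(N^{-s_d})$. For the second claim take $N'=N$, with $q=q'=\lceil d/2\rceil$ if $d\ge3$, and with $(q,q')=(1,2)$ if $d=2$. □

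## 4. Anisotropic frames.

Let $\delta_j=2^{-j}$, $j\ge0$, and choose lengths $\ell_j$ such that

$$
10d\,\delta_j\le\ell_j\le10d,\qquad 2^{-d}\le\ell_{j+1}/\ell_j\le2^d. \tag{4.1}
$$

Put $n_j=\ell_j/\delta_j$. The index $j$ will often be omitted. All estimates in this section are uniform over sequences satisfying (4.1).

Take a smooth dyadic partition $\sum_jW_j^2=1$ of $\mathbb R^d$, with $W_0$ supported in $|\xi|\le2$ and $W_j$ in $1/2\le\delta_j|\xi|\le2$. For $j\ge1$, let $\Omega_j$ be a maximal $1/(4n)$-separated subset of $S^{d-1}$. Take a smooth partition $\sum_{\omega\in\Omega_j}W_{j,\omega}^2=1$ of the sphere, where $W_{j,\omega}$ is supported within $1/(2n)$ of $\omega$ and has derivatives of order $k$ of size $O(n^k)$.

Let $T=T_{j,\omega}$ be $\operatorname{diag}(\delta,\ell,\dots,\ell)$ followed by a rotation that sends the first basis vector to $\omega$. Define $B=B_{j,\omega}$ by $\hat B(T^{\mathsf T}\xi)=W_j(\xi)W_{j,\omega}(\xi/|\xi|)$. The functions $\hat B$ form a bounded subset of $C_c^\infty(\Gamma)$, where

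$$
\Gamma=\{\xi:\ 1/3\le\xi_1\le2,\ |\xi_\perp|\le1\}
$$

and $\xi_\perp$ denotes the last $d-1$ coordinates. For $\lambda=(j,\omega,\nu)$, $\nu\in\mathbb Z^d$, set

$$
\psi_\lambda(x)=(4^d\det T)^{-1/2}B(T^{-1}x-\nu/4),\qquad x_\lambda=T\nu/4. \tag{4.2}
$$

At level $j=0$ we use a single matrix $T=\mathrm{Id}$, with $\hat B=W_0$. Expansion in Fourier series on $[-2,2]^d$ shows that $(\psi_\lambda)$ is a Parseval frame of $L^2(\mathbb R^d)$. Its restriction to $Q$ is thus a Parseval frame of $L^2(Q)$.

We say that a sequence $a$ has *type $(X,Y)$* if

$$
\sum_\lambda|a_\lambda|^t\le C_t\,X^{1-t/2}Y^{t/2}\quad\text{for all }0<t<1. \tag{4.3}
$$

By Hölder's inequality, a sequence with $X$ nonzero entries and energy $Y$ has this type. In what follows, $P\subset Q$ is a convex polytope with at most $L$ facets. Constants may grow polynomially with $L$, but do not otherwise depend on $P$.

**LEMMA 1.** *At each level $j\ge1$, we have $|\langle\mathbf 1_P,\psi_\lambda\rangle|\le\sum_{q=1}^da^q_\lambda$, where $a^q$ has type $(N_{j,q},\delta_j^q)$ and*

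$$
N_{j,q}=\delta_j^{1-q}\ell_j^{2q-d-1}.
$$

*Proof.* We descend through the faces of $P$ by the divergence theorem, as is classical for the Fourier transform of a polytope (see Brandolini, Colzani, and Travaglini (1997)).

For a face $F$, let $\tau_F$ be the length of the projection of $\omega$ on the direction space of $F$. Call $F$ transversal if $\tau_F\ge5/n$. Thus $P$ is transversal and its vertices are not.

If $F$ is transversal, choose a unit vector $v$ parallel to $F$ with $v\cdot\omega=\tau_F$. Then $T^{-1}v=(\tau_F/\delta)(1,v')$ with $|v'|\le1/5$, so that $(1,v')\cdot\xi\ge2/15$ on $\Gamma$. Dividing $\hat B$ by $2\pi i(1,v')\cdot\xi$, we can write $\psi_\lambda=(\delta/\tau_F)\partial_v\tilde\psi$. Here $\tilde\psi$ has the form (4.2), with a generator whose Fourier transform stays in a bounded subset of $C_c^\infty(\Gamma)$. Hence $|\int_F\psi_\lambda|$ is at most $\delta/\tau_F$ times the sum of the $|\int_{F'}\tilde\psi|$ over the facets $F'$ of $F$.

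Repeating this until a nontransversal face is reached, we bound $|\langle\mathbf 1_P,\psi_\lambda\rangle|$ by a sum of terms

$$
(\delta\ell^{d-1})^{-1/2}\prod_{i=k+1}^d\frac{\delta}{\tau_{F_i}}\int_{F_k}\Psi(T^{-1}x-\nu/4)\,dx. \tag{4.4}
$$

Here $\Psi$ is a fixed rapidly decreasing function. The sum runs over the chains $P=F_d\supset\dots\supset F_k$, $\dim F_i=i$, in which only $F_k$ is nontransversal. Let $a^q$ collect the terms with $k=d-q$. There are at most $L^d$ such chains in $P$, so we may fix one and sum over the $\omega$ for which it occurs.

Cover $F_k$ by $O(\ell^{-k})$ cubes of dimension $k$ and side $\ell$. On each of them $T^{-1}x$ varies by $O(1)$, since $\tau_{F_k}<5/n$. The $t$th powers of the integrals in (4.4) thus have a sum over $\nu$ that is $O(\ell^{kt-k})$.

Choose an orthonormal basis whose first $i$ vectors are parallel to $F_i$, for $k\le i\le d$. Let $\omega_i$ be the coordinates of $\omega$ in this basis. We have $|\omega_i|<5/n$ for $i\le k$, and therefore $|\omega_{i_0}|\ge d^{-1/2}$ for some $i_0>k$. Since $\tau_{F_i}\ge\max(|\omega_i|,5/n)$ for $i>k$, the product in (4.4) is

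$$
\lesssim\delta^qn^{q-1}\prod_{i>k,\ i\ne i_0}(1+n|\omega_i|)^{-1}.
$$

For given $i_0$, each unit cube of $\mathbb R^{d-1}$ contains $O(1)$ of the points $(n\omega_i)_{i\ne i_0}$. The $t$th powers of the products thus have a sum over $\omega$ that is $O((\delta^qn^{q-1})^tn^{(q-1)(1-t)})$. Altogether,

$$
\sum_\lambda(a_\lambda^q)^t\lesssim(\delta\ell^{d-1})^{-t/2}\delta^{qt}n^{q-1}\ell^{(d-q)(t-1)}=N_{j,q}^{1-t/2}\delta^{qt/2}.\qquad\square
$$

We next take into account the variations of $g$. Write $e_\zeta(x)=e^{2\pi i\zeta\cdot x}$, fix $0<\eta<1$, and put

$$
K_{j,i}=1+2^i\ell_j,\qquad R_j=1+\ell_j\delta_j^{-\eta}.
$$

**LEMMA 2.** *Let $j\ge6$ and $0\le i\le j-5$, and let $\rho'$ be a measure of mass $Y$ on $\{|\zeta|\le2^i\}$. Fix an index $\lambda'$ of level $j'$. The sequence*

$$
\beta_{\lambda'\lambda}=\Big(\int|\langle e_\zeta\psi_{\lambda'},\psi_\lambda\rangle_{L^2(\mathbb R^d)}|^2d\rho'(\zeta)\Big)^{1/2},
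$$

*indexed by the $\lambda$ of level $j$, vanishes unless $|j-j'|\le2$, and has type $(K_{j,i}^{d+\eta},Y)$.*

*Proof.* Write $K=K_{j,i}$. The Fourier supports are disjoint unless $|j-j'|\le2$ and $|\omega-\omega'|\lesssim1/n+2^i\delta=K/n$. This leaves $O(K^{d-1})$ directions. For each of them, the matrix $S=T^{-1}T'$ satisfies $|(Sy)_1|\lesssim K|y|$ and $|(Sy)_\perp|\lesssim|y|$.

Put $z=T^{-1}(x_\lambda-x_{\lambda'})$ and $\Delta_\lambda=|z_1|/K+|z_\perp|$. Then $\Delta_\lambda\lesssim|y|+|Sy-z|$ for every $y$. Consequently,

$$
\int|\psi_{\lambda'}\psi_\lambda|\lesssim\int|B'(y)B(Sy-z)|\,dy
$$

decreases faster than any power of $1+\Delta_\lambda$. For $R\ge1$, there are $O(K^dR^d)$ indices with $\Delta_\lambda\le R$.

Take $R=K^{\eta/d}$. The indices with $\Delta_\lambda>R$ contribute $O(Y^{t/2})$ to (4.3). For the others we use Hölder's inequality and $\sum_\lambda\beta_{\lambda'\lambda}^2\le Y$. □

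For a finite positive measure $\rho$, define

$$
b_\lambda(P,\rho)=\Big(\int|\langle e_\zeta\mathbf 1_P,\psi_\lambda\rangle|^2d\rho(\zeta)\Big)^{1/2}.
$$

When $\rho$ is the spectral measure of $g$, this is $(E|\langle g\mathbf 1_P,\psi_\lambda\rangle|^2)^{1/2}$.

**LEMMA 3.** *Assume $\rho(\mathbb R^d)\le1$ and $\rho\{|\zeta|>z\}\le z^{-\alpha}$ for all $z>0$. At each level $j$,*

$$
b(P,\rho)\le b^0+\sum_{q=1}^d\sum_{i=0}^{j-5}b^{q,i},
$$

*where $b^0$ has type $((R_j/\delta_j)^d,\delta_j^\alpha)$ and $b^{q,i}$ has type $(N_{j,q}K_{j,i}^{d+\eta},\delta_j^q2^{-i\alpha})$. For $j\le5$, only $b^0$ is present.*

*Proof.* Let $b^0$ correspond to the restriction of $\rho$ to $|\zeta|>2^{j-5}$, or to all of $\rho$ if $j\le5$. This measure has mass $O(\delta^\alpha)$, so $b^0$ has energy $O(\delta^\alpha)$. For $R\ge1$, level $j$ contains $O((R/\delta)^d)$ indices with $|x_\lambda|\le R$. Hölder's inequality takes care of those with $|x_\lambda|\le2\sqrt d\,R_j$. For the others, and for every $k$,

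$$
\sup_Q|\psi_\lambda|\le C_k\delta^{-d/2}(\ell/|x_\lambda|)^k,\qquad \ell/|x_\lambda|\le\delta^\eta R_j/|x_\lambda| .
$$

With $k$ large, they contribute $O(\delta^{\alpha t/2})$ to (4.3).

Split the rest of $\rho$ into its restrictions to $|\zeta|\le1$ and to $2^{i-1}<|\zeta|\le2^i$, which have mass $O(2^{-i\alpha})$. Expand $\mathbf 1_P$ in the frame of $L^2(\mathbb R^d)$. By Minkowski's inequality we may take $b_\lambda^{q,i}=\sum_{\lambda'}a^q_{\lambda'}\beta_{\lambda'\lambda}$, where $\beta$ is associated with the $i$th restriction. For $t<1$,

$$
\sum_\lambda(b_\lambda^{q,i})^t\le\sum_{\lambda'}(a^q_{\lambda'})^t\sum_\lambda\beta_{\lambda'\lambda}^t .
$$

Lemmas 1 and 2, together with (4.1), give the result. □

## 5. Nonlinear approximation.

We first explain how to pass from a Parseval frame to a basis. The frame is the projection of an orthonormal basis of a larger space (Naimark's theorem; see Han and Larson (2000)). We place the extra dimensions in a subspace that carries very little of $f$. For $s\ge0$, set

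$$
[a]_s=\sup_{N\ge0}(N+1)^{s/2}\sigma_N(a).
$$

Removing $\lfloor2^{-k}N\rfloor$ entries from $a_k$, we see that

$$
\Big[\sum_{k\ge1}a_k\Big]_s\le\sum_{k\ge1}2^{ks/2}[a_k]_s. \tag{5.1}
$$

**LEMMA 4.** *Let $(\psi_\lambda)$ be a Parseval frame of $L^2(Q)$, enlarged by infinitely many zero vectors. Assume that $[V\psi_\lambda]_s<\infty$ for each $\lambda$ and that $[V\mathbf 1_P]_s$ is bounded over the boxes $P\subset Q$. For every $\kappa>0$, there is an orthonormal basis whose coefficient operator $U$ satisfies $E([Uf-Vf]_s^2)\le\kappa^2$. For $s=0$ the assumptions always hold.*

*Proof.* The orthogonal complement of the range of $V$ has infinite dimension. It is spanned by the vectors $\mathbf e_\lambda-V\psi_\lambda$, where $(\mathbf e_\lambda)$ is the canonical basis of $\ell^2$. By the Gram–Schmidt process, it has an orthonormal basis $(y_k)$ with $[y_k]_s<\infty$.

For dyadic $h\le1$, let $z^h$ be equal to $h^{-d/2}\operatorname{sign}(h/2-x_1)$ on $[0,h]^d$ and to zero elsewhere. These functions are orthonormal, and $[Vz^h]_s\lesssim h^{-d/2}$. Since $f$ is continuous in mean square and $z^h$ has mean zero, $E|\langle f,z^h\rangle|^2=o(h^d)$.

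We select distinct functions $z_1,z_2,\dots$ among the $z^h$, and put $w_{2k-1}=y_k$, $w_{2k}=Vz_k$. The vector $w_k$ is known before $z_k$ is selected. We can therefore arrange that

$$
(E|\langle f,z_k\rangle|^2)^{1/2}\,[w_k-Vz_k]_s\le\kappa\,2^{-k-ks/2}.
$$

Define $Uz_k=w_k$, and $U=V$ on the orthogonal complement of the $z_k$. Then $U$ is unitary onto $\ell^2$, so it is the coefficient operator of an orthonormal basis. Finally,

$$
Uf-Vf=\sum_k\langle f,z_k\rangle(w_k-Vz_k),
$$

and (5.1) concludes the proof. □

**THEOREM 2.** *If $g$ has regularity $\alpha$, there is an orthonormal basis of $L^2(Q)$ such that, for all $N\ge1$,*

$$
\varepsilon(N)\le CN^{-\min(\alpha/d,\,s_d)}.
$$

*Proof.* Put $s=s_d$ and $p=2/(s+1)=(d-1)/d$. Choose

$$
\ell_j=10d\,\delta_j^{1/(d+1)},\qquad\eta=1/(d+1).
$$

Then $N_{j,q}$ is a constant multiple of $\delta_j^{-q/s}$, so that faces of all codimensions have the same exponent. Moreover, $R_j\lesssim1$, and $K_{j,i}\lesssim2^{id/(d+1)}$ for $i\le j$.

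Suppose first that $\alpha=ds$. Since $1-p/2=sp/2$ and $(d+\eta)d/(d+1)<d$, the sums

$$
\sum_{i\le j}K_{j,i}^{(d+\eta)(1-t/2)}2^{-i\alpha t/2}
$$

are bounded in $j$ for $t$ near $p$. Fix two such values $t_0<p<t_1<1$. By Lemma 3, $b(P,\rho)$ is bounded by the sum of the $d+1$ sequences $b^0$ and $\sum_ib^{q,i}$. Each of them satisfies

$$
\sum_{\text{level }j}|a_\lambda|^t\lesssim X_j^{1-t/p},\qquad t=t_0,t_1,
$$

with $X_j=\delta_j^{-d}$ or $X_j=\delta_j^{-q/s}$. As $X_j$ is a geometric sequence, the number of entries larger than $\tau>0$ is

$$
\lesssim\tau^{-p}\sum_j\min_{t=t_0,t_1}(X_j\tau^p)^{1-t/p}\lesssim\tau^{-p}.
$$

The $k$th largest entry is thus $O(k^{-1/p})$, and

$$
\sigma_N(b(P,\rho))^2\lesssim(N+1)^{-s}. \tag{5.2}
$$

This also covers $\alpha>ds$.

If $\alpha<ds$, split $\rho$ at $|\zeta|=N^{1/d}$. The outer part contributes an energy $O(N^{-\alpha/d})$. The inner part, divided by $CN^{s-\alpha/d}$, satisfies the assumptions of Lemma 3 with exponent $ds$. Hence (5.2) holds with $\min(\alpha/d,s)$ in place of $s$.

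Now condition on the hyperplanes, and let $L$ be the number of those meeting $Q$. They cut $Q$ into at most $(L+1)^d$ polytopes $P$, each with at most $L+2d$ facets. The conditional root mean square of $\langle f,\psi_\lambda\rangle$ is at most $\sum_Pb_\lambda(P,\rho)$. Keeping the $N$ indices where this sum is largest, we get

$$
\varepsilon(N)\le E\Big(\sigma_N\Big(\sum_Pb(P,\rho)\Big)^2\Big). \tag{5.3}
$$

We share the $N$ terms equally among the polytopes. The constant in (5.2) is polynomial in $L$, and $L$ has moments of all orders. This proves the desired bound for the frame.

It remains to check the assumptions of Lemma 4. The bound on $[V\mathbf 1_P]_s$ is (5.2) with $\rho$ a Dirac mass at the origin. Next, write $\psi_\lambda=\int\hat\psi_\lambda(\zeta)e_\zeta\,d\zeta$. By the Schwarz inequality, the coefficients of $\mathbf 1_Q\psi_\lambda$ are bounded by a multiple of $b(Q,|\hat\psi_\lambda|d\zeta)$. This measure has compact support, so (5.2) applies again. Lemma 4 and (2.2) now give the basis. □

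When $d$ is even, one can do better for a given $N$. The frame that we use consists of curvelets at coarse scales and, for $d\ge4$, of ridgelets at fine scales. The transition depends on $N$.

**THEOREM 3.** *If $g$ has regularity $\alpha$, then for every $\eta>0$ and all $N\ge1$,*

$$
\varepsilon^*(N)\le C_\eta N^{-\min(\alpha/d,\,s_d^*)+\eta}.
$$

*Proof.* For odd $d$ this follows from Theorem 2. Let $d=2m$ and $s=s_d^*$, so that $s=m/(m-1)$ if $m\ge2$, and $s=4$ if $m=1$. Suppose first that $\alpha=ds$. Given a large $M$, write $\delta_j=M^{-x}$ and choose

$$
\ell_j=10d\,M^{-y},\qquad y=\max\big(0,\ \min(x/2,\ 1-(m-1)x)\big).
$$

These lengths satisfy (4.1). Up to a constant, $N_{j,q}=M^{\beta_q}$, where

$$
\beta_q=(q-1)x+(d+1-2q)y=(m-1)x+y+(q-m)(x-2y).
$$

We claim that, for $1\le q\le d$ and $z\ge0$,

$$
\beta_q+d(z-y)_+\le1+(qx+dsz-s)_+. \tag{5.4}
$$

We first prove that $\beta_q\le1+(qx-s)_+$. There are three regimes.

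- If $x\le2/(d-1)$, then $y=x/2$ and $\beta_q=(d-1)x/2\le1$.
- If $x>2/(d-1)$ and $y=1-(m-1)x$, then $x>2y$ and $\beta_q=1+(q-m)(x-2y)$. This is at most $1$ for $q\le m$. Moreover, $mx+2y\ge s$: for $m\ge2$ because $mx+sy=s$ and $s\le2$, and for $m=1$ because $x>2$ and $y=1$. For $q>m$ it follows that $qx-s\ge(q-m)(x-2y)>0$.
- If $m\ge2$ and $x>1/(m-1)=s-1$, then $y=0$ and $\beta_q=(q-1)x\le1+qx-s$. Here too $qx>s$ for $q>m$.

This gives (5.4) when $z\le y$ or $qx\ge s$. In the remaining case, the three regimes show that $y=x/2$ or $q\le m$. Either condition implies

$$
\beta_q-dy=(q-1)x-(2q-1)y\le qx/s .
$$

The left side of (5.4) is then at most $(qx+dsz)/s$. Since $w/s\le1+(w-s)_+$ for all $w\ge0$, the claim is proved.

We now estimate the error. A convex subset of $Q$ has perimeter at most $2d$, which gives $\int_{|\xi|>R}|\hat{\mathbf 1}_P|^2\lesssim R^{-1}$. Together with (2.1), this shows that the levels $j>\lceil s\log_2M\rceil$ of $b(P,\rho)$ have total energy $O(M^{-s})$.

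On the other levels $x\le s+1$, and Lemma 3 provides $O(\log^2M)$ sequences. Below, $C_1$ denotes constants depending only on $d$. Each sequence has a type $(M^{\beta+C_1\eta},M^{-w})$ with

$$
0\le w\le C_1,\qquad\beta\le1+(w-s)_+ .
$$

For $b^{q,i}$ this is (5.4) with $2^i=M^z$. For $b^0$, take $\beta=dx$ and $w=dsx$.

Keep $\lceil M^{1+(C_1+1)\eta}\rceil$ entries of such a sequence. By (2.2) and (4.3), the remaining energy is

$$
\lesssim M^{(\beta-1-\eta)(2/t-1)-w},\qquad0<t<1 .
$$

If $\beta\le1$, we take $t$ small and obtain $O(M^{-s})$. If $\beta>1$, then $\beta-1\le w-s$, and we take $t$ close to $1$ to obtain $O(M^{-s+\eta})$. Summing over the sequences, we find that

$$
\sigma_{N}(b(P,\rho))^2\lesssim M^{-s+C_1\eta}\quad\text{for }N\ge C_\eta M^{1+C_1\eta}. \tag{5.5}
$$

Other values of $\alpha$ are treated as in Theorem 2, by splitting $\rho$ at $|\zeta|=M^{1/d}$ when $\alpha<ds$. The exponent $s$ in (5.5) then becomes $\min(\alpha/d,s)$.

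We insert this in (5.3). In the event $L\le M^\eta$, summing over the polytopes only changes the constants. The complementary event has probability $O(M^{-s})$, and the conditional mean of $\|f\|^2$ is $r(0)$. Since $\eta$ is arbitrary, choosing $M$ in terms of $N$ gives the desired bound for the frame. Lemma 4, with exponent $0$ and $\kappa$ small enough, gives it for an orthonormal basis. □

**COROLLARY 2.** *Let $g$ have regularity $\alpha>d(d+1)/(d-1)$. If $d$ is odd, there is an orthonormal basis such that $\varepsilon(N)\le C\varepsilon^*(N)$ for all $N\ge1$. If $d$ is even, there is $\kappa>0$ such that every orthonormal basis satisfies $\varepsilon(N)\ge N^\kappa\varepsilon^*(N)$ for infinitely many $N$.*

*Proof.* For odd $d$, combine Corollary 1 and Theorem 2. For even $d$, combine Corollary 1 and Theorem 3, with any $0<\kappa<\min(\alpha/d,s_d^*)-s_d$. □

## 6. Application to images and volumes.

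The first values of the exponents are as follows.

| $d$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| one basis for all $N$: $s_d$ | 3 | 2 | 5/3 | 3/2 | 7/5 | 4/3 |
| one basis for each $N$: $s_d^*$ | 4 | 2 | 2 | 3/2 | 3/2 | 4/3 |
| critical regularity: $ds_d$ | 6 | 6 | 20/3 | 15/2 | 42/5 | 28/3 |

For images and for volumes alike, the rate of the field without discontinuities can be kept up to $\alpha=6$ and no further. For volumes with $\alpha\ge6$, the error $N^{-2}$ is optimal at every $N$, up to a constant. It is reached by modifying a frame of plates of thickness $\delta$ and width $\delta^{1/4}$.

The role of parity can be read from Lemma 1. When $d$ is odd, the faces of codimension $q=(d+1)/2$ require $N_{j,q}=\delta_j^{-(d-1)/2}$ coefficients, whatever the length $\ell_j$. Theorem 1 with $q=q'$ shows that no other system avoids this cost. When $d$ is even, every $N_{j,q}$ depends on $\ell_j$, and the best compromise changes with $N$.

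*Remarks.*

- The same exponents govern the worst case over indicators of convex polytopes in $Q$ with at most $3d$ facets. Indeed, the proof of Theorem 1 only uses realizations with at most $d$ hyperplanes. If $g$ is a random sign, these are signed sums of at most $2^d$ such indicators, so (3.1) holds for $\sup_P\sigma_N(V\mathbf 1_P)^2$. Conversely, (5.2) and (5.5) give matching Parseval frames, with an arbitrarily small loss in the exponent in the second case.
- The lower bounds use a continuum of directions. They do not apply to mosaics whose faces are parallel to the axes.
- The frames of section 4 are explicit, but the bases of Lemma 4 are not designed for computation. For even $d$, we have determined the exponent of $\varepsilon^*(N)$, and not its exact order.

## REFERENCES

L. Brandolini, L. Colzani, and G. Travaglini (1997), *Average decay of Fourier transforms and integer points in polyhedra*, Ark. Mat., 35, pp. 253–275.

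E. J. Candès (2001), *Ridgelets and the representation of mutilated Sobolev functions*, SIAM J. Math. Anal., 33, pp. 347–368.

E. J. Candès and D. L. Donoho (2004), *New tight frames of curvelets and optimal representations of objects with piecewise $C^2$ singularities*, Comm. Pure Appl. Math., 57, pp. 219–266.

A. Cohen and J.-P. d'Ales (1997), *Nonlinear approximation of random functions*, SIAM J. Appl. Math., 57, pp. 518–540.

D. L. Donoho (2001), *Sparse components of images and optimal atomic decompositions*, Constr. Approx., 17, pp. 353–382.

D. L. Donoho and G. Kutyniok (2013), *Microlocal analysis of the geometric separation problem*, Comm. Pure Appl. Math., 66, pp. 1–47.

P. Grohs, S. Keiper, G. Kutyniok, and M. Schäfer (2016), *Cartoon approximation with $\alpha$-curvelets*, J. Fourier Anal. Appl., 22, pp. 1235–1293.

D. Han and D. R. Larson (2000), *Frames, bases and group representations*, Mem. Amer. Math. Soc., 147, no. 697.

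B. S. Kashin (2002), *Lower bounds for $n$-term approximations of plane convex sets and related topics*, Math. Notes, 72, pp. 473–478.

G. Kutyniok, J. Lemvig, and W.-Q Lim (2012), *Optimally sparse approximations of 3D functions by compactly supported shearlet frames*, SIAM J. Math. Anal., 44, pp. 2962–3017.

M. Schäfer (2016), *The role of $\alpha$-scaling for cartoon approximation*, arXiv:1612.01036.

P. Switzer (1965), *A random set process in the plane with a Markovian property*, Ann. Math. Statist., 36, pp. 1859–1863.
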